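# Variance for Free in Federated Experiments under Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment on sensitive data can be run without a trusted analyst if participants perturb their outcomes and reveal only secure sums. A confidence interval for the treatment effect needs two sums per arm, one for the mean and one for the second moment. The existing protocol obtains both from the Poisson-binomial mechanism (PBM) and divides the privacy budget between them. We ask whether the second sum costs any privacy at all. Under an explicit condition that does not involve the number of participants, it costs nothing: the two sums together have exactly the worst-case privacy loss of the first alone, for every $f$-divergence. In particular, the $(\varepsilon,\delta)$ curve and the Rényi curve are unchanged. We characterize the statistics that can be released in this way, which include weighted histograms of any resolution. We also determine the sharp region of free parameters in the limit of many nearly fair trials. There, the second moment can be measured for free with up to $(11+5\sqrt5)/32\approx0.693$ times the precision of the mean, a value previously known only for the Gaussian mechanism.

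## 1 Introduction

Randomized experiments are the standard way to decide whether a drug, a policy or a product change works. The analyst compares the average outcomes of a test group and a control group, and uses the variances within the groups to judge whether the difference could be due to chance. When outcomes are personal, both computations must protect the participants.

Distributed differential privacy (DP) does this without a trusted curator. Each participant randomizes their outcome, and secure aggregation (SecAgg) reveals only the sum of the messages (Dwork et al., 2006; Bonawitz et al., 2017). Chen, Cormode, Bharadwaj, Romov and Özgür (2023) brought this model to experiment design. Their protocol runs PBM twice in each arm, on the outcomes and on their squares, and adds the two Rényi losses. This creates a trade-off between the accuracy of the estimate and the accuracy of its standard error.

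The two losses, however, are not incurred by the same participant. For outcomes in $[-R,R]$, the mean is most sensitive to a change from $-R$ to $R$, which leaves the square untouched. This suggests a question: *what is the privacy loss of the two sums together, and does it exceed that of the first?*

For Gaussian noise, rotation invariance reduces this question to a sensitivity calculation. PBM has no such symmetry. It is not additive, its noise depends on everyone's data, and this dependence differs between the two sums. Moreover, the spare privacy vanishes as a change of outcome approaches the extreme one, so a Gaussian approximation with a fixed error cannot show that the extra cost is zero.

We answer the question as follows.

- For every group size and number of trials, we give an explicit range of parameters in which the two PBM sums are exactly as private as the first alone (Theorem 4.1). Any valid accountant for the mean then covers the whole experiment (Theorem 3.1).
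- We characterize the statistics that can accompany the mean at no cost. They must take equal values at the two ends of the outcome range and be Lipschitz at those two points. No continuity is needed in between.
- For many nearly fair trials, we find the sharp free region (Theorem 4.5). It is described by two constraints, one from pure DP and one from the Gaussian limit. Using *fewer* trials for the second moment raises its free precision elevenfold. In the high-privacy limit, no unbiased mechanism with an optimally accurate mean does better (Proposition 4.7).
- We give a free second moment for additive discrete mechanisms as well (Proposition 4.8).

### 1.1 Related Works

**Private experiments and secure aggregation.** PBM is due to Chen, Özgür and Kairouz (2022). Additive alternatives use binomial, discrete Gaussian or Skellam noise (Agarwal et al., 2018; Kairouz et al., 2021; Agarwal et al., 2021). We keep the randomizers of Chen et al. (2023) and replace their composition argument.

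**Statistics at no extra cost.** The closest result is by Kalinin, Upadhyay and Lampert (2025). They observed that a scaled second moment can be appended to the mean without increasing $\ell_2$ sensitivity, so that it is free for the Gaussian mechanism. The constant $(11+5\sqrt5)/32$ is their scalar threshold in our normalization. Kulesza et al. (2024) and Fitzsimons et al. (2024) use related geometry to release a count together with a sum. These arguments concern additive noise calibrated to a norm and do not apply to PBM. Awan and Dong (2022) showed that independent, symmetric, continuous log-concave noise keeps its one-dimensional trade-off curve under $\ell_1$ sensitivity. Proposition 4.8 adapts that idea to integers.

**Comparison of experiments.** We use the order of Blackwell (1953), which underlies $f$-DP (Dong et al., 2022). Our comparison of paths through their scores is in the tradition of Lehmann (1988) and Torgersen (1991). For sums of randomized bits, the exact $(\varepsilon,\delta)$ curve is a maximum over the other users' data (see Shvets, 2026). Our comparison holds separately for each value of those data, so the maximizer never has to be found.

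## 2 Problem Setup and Preliminaries

Users are assigned to arms $c$ and $t$, of fixed sizes $n_c$ and $n_t$, independently of their potential outcomes. The server knows the assignment. Two datasets are neighbors if they differ in one user's potential outcomes. We rescale an outcome $X\in[-R,R]$ to $u=(1+X/R)/2\in[0,1]$, so that $X^2/R^2$ becomes
$$g_{\rm sq}(u)=(2u-1)^2 .$$
Outside Section 3, we consider a single arm with $n$ users.

### 2.1 Secure aggregation with PBM

PBM has parameters $m\in\mathbb N$ and $\theta\in(0,\frac12)$. Put $p=\frac12-\theta$ and $q=\frac12+\theta$. A user with input $v\in[0,1]$ draws from $\mathsf{Binom}(m,p+2\theta v)$, and SecAgg reveals the total. This is a sum of $N=nm$ independent trials with success probabilities in $[p,q]$.

The *mean channel* applies PBM with parameters $(m_1,\theta_1)$ to $u$. Given a statistic $g:[0,1]\to[0,1]^k$, the *side channels* apply PBM with parameters $(m_2,\theta_2)$ independently to each coordinate of $g(u)$. We define $p_i,q_i,N_i$ accordingly and set
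$$\kappa=\frac{m_2\theta_2}{m_1\theta_1},\qquad \tau=\frac{m_2\theta_2^2}{m_1\theta_1^2}.$$
If $S$ is the total, then $(S/N-p)/(2\theta)$ is unbiased for the average input and has variance at most $1/(16nm\theta^2)$. Thus $\tau$ measures the precision of a side channel relative to the mean channel.

### 2.2 Free statistics

For convex $f$, let $D_f(P\|Q)=\mathbb E_Q f(P/Q)$. The choice $f(x)=(x-e^\varepsilon)_+$ gives the $\delta$ of $(\varepsilon,\delta)$-DP, and $f(x)=x^\alpha$ determines the Rényi divergence $D_\alpha$.

**Definition 2.1 (Domination).** We write $(Q,Q')\preceq(P,P')$ if one Markov kernel maps $P$ to $Q$ and $P'$ to $Q'$.

By Blackwell's theorem, this holds if and only if, for every test $\varphi$ with values in $[0,1]$, there is a test $\psi$ with $\mathbb E_P\psi\le\mathbb E_Q\varphi$ and $\mathbb E_{P'}\psi\ge\mathbb E_{Q'}\varphi$. Domination is preserved when both pairs are reversed.

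Fix the outcomes of all users but one. When that user has outcome $u$, let $P_u$ be the law of the mean channel's sum, and let $J_u$ be the joint law of all $k+1$ sums.

**Definition 2.2 (Free statistics).** For given parameters, $g$ is *free* if, for every convex $f$,
$$\sup D_f(J_u\|J_{u'})=\sup D_f(P_u\|P_{u'}),$$
where the suprema are over $u,u'$ and the other users' outcomes. It is *strongly free* if, whatever the other users' outcomes,
$$(J_u,J_{u'})\preceq(P_0,P_1)\qquad\text{for all }u\le u' .$$

By data processing, a strongly free statistic is free. Our positive results for PBM establish the stronger property, and our negative results refute the weaker one.

Two constants describe $g$:
$$L(g)=\sup_{u,u'}\frac{\|g(u)-g(u')\|_1}{1-|u-u'|},\qquad 
\Gamma(g)=\sup_{u,u'}\frac{\|g(u)-g(u')\|_2^2}{1-|u-u'|^2}.$$
Here $0/0=0$, and a positive number divided by zero is infinite. Note that $\Gamma\le L^2$.

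Among pairs with $|u-u'|=w$, the largest change in $g_{\rm sq}$ is $4w(1-w)$. Hence
$$L(g_{\rm sq})=4,\qquad \Gamma(g_{\rm sq})=\max_{0\le w\le1}\frac{16w^2(1-w)}{1+w}=\frac{32}{11+5\sqrt5},$$
with the maximum at $w=(\sqrt5-1)/2$.

## 3 A Framework without Budget Splitting

Algorithm 1 calibrates the mean channel as though nothing else were released.

> **Algorithm 1: Treatment effect estimation with a free variance**
>
> For each arm $a\in\{c,t\}$:
>
> 1. **Calibration.** Choose $(m_1,\theta_1)$, with $\theta_1\le\frac14$, so that the mean channel alone meets the entire privacy target. Choose $(m_2,\theta_2)$ so that $g_{\rm sq}$ is strongly free. By Theorem 4.1, $m_2=m_1$ and $\theta_2=\theta_1/20$ always work.
> 2. **Aggregation.** Run both channels. Form the unbiased estimates $\hat u_a$ and $\hat g_a$ of the averages of $u$ and $g_{\rm sq}(u)$.
> 3. **Estimation.** Let $\tilde u_a$ be $\hat u_a$ clipped to $[0,1]$, and set
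> $$\hat s_a^2=\tfrac14\big(\hat g_a-(2\tilde u_a-1)^2\big)_+,\qquad \nu_a^2=\frac1{16n_am_1\theta_1^2},\qquad \hat V_a=\frac{\hat s_a^2}{n_a}+\nu_a^2 .$$
>
> **Return** $\hat u_t-\hat u_c\pm z\sqrt{\hat V_t+\hat V_c}$, where $z$ is the desired normal quantile.

### 3.1 Privacy of Algorithm 1

**Theorem 3.1.** For any two neighboring datasets, the pair of server views in Algorithm 1 is dominated by the pair of views of the mean-only protocol on some two neighboring datasets. The two protocols therefore have the same worst-case $f$-divergence for every convex $f$.

**Proof.** Suppose the changed user has potential outcomes $u(a)$ and $u'(a)$ in arm $a$. Replace this pair by $(0,1)$ if $u(a)\le u'(a)$, and by $(1,0)$ otherwise. Given the assignment, apply the kernel from Definition 2.2 to the mean sum of the arm containing that user. Sample the other arm's sums from their law, which does not depend on that user. This proves the domination. The reverse inequality between divergences follows by discarding the side channels. $\square$

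### 3.2 Width of the intervals

Consider an oracle that spends the entire budget on the means and is told the empirical variances $s_a^2$, computed with divisor $n_a$. It returns the interval of Algorithm 1 with $V_a=s_a^2/n_a+\nu_a^2$ in place of $\hat V_a$. The two intervals have the same center.

**Theorem 3.2.** Condition on the assignment and the outcomes, and suppose $s_c,s_t>0$. Let $\tau_a$ be the value of $\tau$ in arm $a$. At every privacy level,
$$\mathbb E\left|\sqrt{\frac{\hat V_t+\hat V_c}{V_t+V_c}}-1\right|\le\max_{a\in\{c,t\}}\frac{1+1/(4\sqrt{\tau_a})}{2s_a\sqrt{n_a}} .$$

**Proof.** If $\bar u_a,\bar g_a$ are the true averages, then $s_a^2=\frac14(\bar g_a-(2\bar u_a-1)^2)$. Hence
$$\mathbb E|\hat s_a^2-s_a^2|\le\tfrac14\mathbb E|\hat g_a-\bar g_a|+\mathbb E|\hat u_a-\bar u_a|\le\nu_a\Big(1+\frac1{4\sqrt{\tau_a}}\Big).$$
Since $V_a\ge2s_a\nu_a/\sqrt{n_a}$, the quantity $\mathbb E|\hat V_a-V_a|$ is at most $V_a$ times the stated bound. Add over the arms and use $|\sqrt x-1|\le|x-1|$. $\square$

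## 4 Free Statistics for Discrete Mechanisms

We treat PBM first and additive mechanisms afterwards.

### 4.1 Non-asymptotic guarantees for PBM

**Theorem 4.1.** Let $n\ge1$ and $g:[0,1]\to[0,1]^k$.

1. If $m_1=m_2$ and
$$\kappa L(g)\le\frac{p_1p_2^2}{q_1^2q_2},\tag{1}$$
then $g$ is strongly free.
2. For any $m_1,m_2$, if $g$ is free then $\kappa L(g)\le q_2/p_1$. If $g_{\rm sq}$ is free, then moreover $4\kappa\le p_2/q_1$.

All three right-hand sides tend to $1$ as $\theta_1,\theta_2\to0$. For the second moment, (1) holds with $\theta_2=\theta_1/20$ whenever $\theta_1\le\frac14$, and with $\theta_2=\theta_1/10$ whenever $\theta_1\le\frac18$.

The theorem also shows that $g$ is free for some $\theta_2>0$ exactly when $L(g)<\infty$. This is equivalent to
$$\|g(u)-g(0)\|_1\le C\min(u,1-u)\quad\text{for some }C\text{ and all }u .$$
Any bounded statistic that is Lipschitz at the points $0$ and $1$ takes this form after subtracting its chord and rescaling. The subtracted part can be estimated from the mean channel.

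For example, let $I_1,\dots,I_k$ be disjoint bins. The weighted histogram $g_j(u)=4u(1-u)\mathbf 1\{u\in I_j\}$ has $L\le4$ for every $k$, so it is free under the same condition as the second moment. An ordinary histogram with bins inside $[\eta,1-\eta]$ has $L\le1/\eta$.

The proof joins $J_u$ to $J_{u'}$ by a path whose score is everywhere less dispersed than that of the path from $P_0$ to $P_1$. Write $Z\le_{\rm cx}Z'$ if $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for all convex $f$, and define
$$H_Z(\beta)=\max\{\mathbb E[Z\varphi]:0\le\varphi\le1,\ \mathbb E\varphi=\beta\}.$$
We use three standard facts (Shaked and Shanthikumar, 2007, Section 3.A).

- For variables with equal means, $Z\le_{\rm cx}Z'$ is equivalent to $H_Z\le H_{Z'}$. It is also equivalent to $\mathbb E(Z-t)_+\le\mathbb E(Z'-t)_+$ for all $t$.
- The order is preserved by independent sums.
- Among variables with a given mean and values in a given interval, the one supported on the endpoints is largest.

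**Lemma 4.2 (Comparison along paths).** For $v\in[0,1]$, let $P_v$ and $Q_v$ be strictly positive mass functions on $\{0,\dots,N\}$ and on a finite set, respectively. Suppose both are continuous and piecewise $C^1$ in $v$. Regard the scores $\sigma_v=\partial_v\log P_v$ and $\rho_v=\partial_v\log Q_v$ as random variables under $P_v$ and $Q_v$. If, for all but finitely many $v$, the function $\sigma_v$ is nondecreasing and $\rho_v\le_{\rm cx}\sigma_v$, then $(Q_0,Q_1)\preceq(P_0,P_1)$.

**Proof.** Fix a test $\varphi$ and put $\beta(v)=\mathbb E_{Q_v}\varphi$. Then
$$\beta'(v)=\mathbb E_{Q_v}[\rho_v\varphi]\le H_{\rho_v}(\beta(v))\le H_{\sigma_v}(\beta(v)).$$
Let $\psi$ be the randomized upper-threshold test with $\mathbb E_{P_0}\psi=\beta(0)$, and put $\gamma(v)=\mathbb E_{P_v}\psi$. Since $\sigma_v$ is nondecreasing, this one test attains the maximum defining $H_{\sigma_v}(\gamma(v))$ at each $v$. Thus $\gamma'(v)=H_{\sigma_v}(\gamma(v))$.

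The functions $H_{\sigma_v}$ are Lipschitz with the common constant $C=\sup_{v,s}|\sigma_v(s)|$. Therefore $(\beta-\gamma)'\le C|\beta-\gamma|$, and Grönwall's inequality gives $\beta(1)\le\gamma(1)$. Blackwell's theorem finishes the proof. $\square$

The next lemma removes the dependence on the other users. Let $\bar\xi_N$ be the average of $N$ independent uniform signs.

**Lemma 4.3 (Scores of PBM).** Let $\sigma_v$ be the score of a PBM sum with respect to one user's input $v$. Whatever the other inputs, $\sigma_v$ is nondecreasing in the sum, and
$$B\,\bar\xi_N\le_{\rm cx}\sigma_v\le_{\rm cx}A\,\bar\xi_N,\qquad\text{where}\quad A=\frac{2m\theta q}{p^2},\quad B=\frac{2m\theta p}{q^2}.$$

**Proof.** Let the trials have probabilities $t_1,\dots,t_N$, where $t_1=t=p+2\theta v$ belongs to the chosen user. Let $S$ be their sum, $\mu$ its mean, and $W_j$ the mass function of the sum without trial $j$. Differentiation gives
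$$\sigma_v(s)=2m\theta\,\frac{W_1(s-1)-W_1(s)}{tW_1(s-1)+(1-t)W_1(s)} .$$
This increases with $W_1(s-1)/W_1(s)$. That ratio is nondecreasing in $s$, because sums of independent Bernoulli variables are log-concave.

For $0\le s<N$,
$$\mathbb E[\sigma_v\mathbf 1_{S>s}]=2m\theta\,W_1(s),\qquad 
\mathbb E[(S-\mu)\mathbf 1_{S>s}]=\sum_{j=1}^Nt_j(1-t_j)W_j(s).\tag{2}$$
The first identity telescopes. The second adds up the covariances of the trials with $\mathbf 1_{S>s}$.

For $j\ne1$, let $W$ be the mass function of the sum without trials $1$ and $j$. Then
$$\frac{W_j(s)}{W_1(s)}=\frac{(1-t)W(s)+tW(s-1)}{(1-t_j)W(s)+t_jW(s-1)} .$$
So $t_j(1-t_j)W_j(s)/W_1(s)$ lies between $t_j(1-t)$ and $t(1-t_j)$, and hence in $[p^2,q^2]$. This also holds for $j=1$.

Both $\sigma_v$ and $S-\mu$ are centered nondecreasing functions of $S$. Their functions $H$ are therefore piecewise linear with the same knots $\Pr(S>s)$, and (2) gives their values at the knots. It follows that
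$$\frac{2m\theta}{Nq^2}(S-\mu)\le_{\rm cx}\sigma_v\le_{\rm cx}\frac{2m\theta}{Np^2}(S-\mu).$$
Finally, $[-p,p]\subseteq[-t_j,1-t_j]\subseteq[-q,q]$. Each centered trial thus lies, in convex order, between $p$ and $q$ times a uniform sign. Summing gives $Np\,\bar\xi_N\le_{\rm cx}S-\mu\le_{\rm cx}Nq\,\bar\xi_N$. $\square$

Write $A_i,B_i$ for these constants at parameters $(m_i,\theta_i)$. Since $A_1>B_1$, using Lemma 4.3 along the whole path would lose a constant factor. We instead follow the mean-only path exactly, except near its two ends.

**Lemma 4.4.** Let $u\le u'$, $r=1-(u'-u)>0$ and $\Delta=g(u')-g(u)$. Suppose that, for some $\ell\in[r,1]$,
$$\Big(1-\frac r\ell\Big)A_1\bar\xi^{(0)}_{N_1}+\sum_{j=1}^k\frac{|\Delta_j|}{\ell}A_2\,\bar\xi^{(j)}_{N_2}\ \le_{\rm cx}\ B_1\bar\xi_{N_1},\tag{3}$$
where the averages on the left are independent. Then $(J_u,J_{u'})\preceq(P_0,P_1)$, whatever the other users' outcomes.

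**Proof.** Put $v_-=\ell u/r$ and $v_+=1-\ell(1-u')/r$. The two end intervals $[0,v_-]$ and $[v_+,1]$ have total length $\ell$. At time $v$, give the chosen user the following input to the mean channel:
$$\begin{cases}u+(1-r/\ell)\,v,&v\le v_-,\\ v,&v_-\le v\le v_+,\\ u'-(1-r/\ell)(1-v),&v\ge v_+.\end{cases}$$
This moves continuously from $u$ to $u'$. Start the user's side inputs at $g(u)$. Move them with velocity $\Delta/\ell$ on the end intervals, and hold them fixed in between. Let $Q_v$ be the resulting joint law, so that $Q_0=J_u$ and $Q_1=J_{u'}$.

On the middle interval, the score of $Q_v$ has exactly the law of $\sigma_v$. On the end intervals, it is a sum of independent channel scores, each multiplied by its velocity. By Lemma 4.3 and the symmetry of $\bar\xi_N$, this sum is below the left side of (3) in convex order. It is therefore below $B_1\bar\xi_{N_1}$, and hence below $\sigma_v$. Apply Lemma 4.2. $\square$

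**Proof of Theorem 4.1.** For part 1, take $u\le u'$ and define $r,\Delta$ as above. If $r=0$, then $\Delta=0$ because $L<\infty$, and the side sums can be sampled independently. Otherwise take $\ell=r$. Condition (1) says that $LA_2\le B_1$. Since $N_1=N_2$, the left side of (3) is a combination of copies of $\bar\xi_{N_1}$ with nonnegative coefficients of total at most $B_1$. Jensen's inequality gives (3).

For part 2, every likelihood ratio of the mean channel is at most $\Lambda=(q_1/p_1)^{m_1}$. If $g$ is free, taking $f(x)=(x-\Lambda)_+$ shows that $J_u/J_{u'}\le\Lambda$ everywhere. For $u\le u'$, consider the output whose mean sum is $0$ and whose $j$th side sum is $0$ if $\Delta_j\ge0$ and $N_2$ otherwise. At this output,
$$\log\frac{J_u}{J_{u'}}\ \ge\ m_1\int_u^{u'}\frac{2\theta_1\,dv}{q_1-2\theta_1v}+\frac{2m_2\theta_2}{q_2}\|\Delta\|_1
\ \ge\ \log\Lambda-\frac{2m_1\theta_1}{p_1}\,r+\frac{2m_2\theta_2}{q_2}\|\Delta\|_1 .$$
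Thus $\kappa\|\Delta\|_1\le rq_2/p_1$, as claimed.

For $g_{\rm sq}$, take $u'=1$ and the output $(0,0)$. The log-likelihood ratio is
$$m_1\log\frac{q_1-2\theta_1u}{p_1}+m_2\log\frac{p_2+8\theta_2u(1-u)}{p_2}.$$
It equals $\log\Lambda$ at $u=0$, so its derivative there cannot be positive. This gives $4\kappa\le p_2/q_1$. $\square$

### 4.2 The sharp free region

When $m_1=m_2$, Theorem 4.1 limits the free precision of the second moment to $\tau=\kappa^2<1/16$. Much more is possible when the channels use different numbers of trials.

**Theorem 4.5.** Let $g$ be nonconstant with $L(g)<\infty$, and let $\eta\in(0,1)$. There are $\theta_0>0$ and $N_0$, depending only on $g$ and $\eta$, such that the following holds whenever $\theta_1,\theta_2\le\theta_0$ and $N_1,N_2\ge N_0$.

1. If $\max\{\kappa L(g),\,\tau\,\Gamma(g)\}\le1-\eta$, then $g$ is strongly free.
2. If $\max\{\kappa L(g),\,\tau\,\Gamma(g)\}\ge1+\eta$, then $g$ is not free.

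The proof is in Appendix A.2. Only the location of the boundary is asymptotic: in case 1, the extra privacy cost is exactly zero. The theorem also places no restriction on the privacy level, since $m_1\theta_1^2/n$ can be arbitrarily large or small.

For the second moment, the limiting region is
$$\frac{m_2\theta_2}{m_1\theta_1}<\frac14,\qquad \frac{m_2\theta_2^2}{m_1\theta_1^2}<\frac{11+5\sqrt5}{32}=0.6931\ldots$$
For instance, $m_2=m_1/13$ and $\theta_2=3\theta_1$ give $\kappa=3/13$ and $\tau=9/13=0.6923\ldots$. This is more than eleven times the precision available with $m_2=m_1$, and it uses a smaller SecAgg modulus.

The two constraints suffice because of the following comparison of weighted signs, proved in Appendix A.1.

**Lemma 4.6.** For every $\eta\in(0,1)$ there is $N_0$ with the following property. Let $N\ge N_0$, and let finitely many weights $a_i\ge0$ satisfy
$$\sum_ia_i\le(1-\eta)\sqrt N,\qquad \sum_ia_i^2\le(1-\eta)^2,\qquad \max_ia_i\le N_0^{-1/2}.$$
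Then $\sum_ia_i\xi_i\le_{\rm cx}\sqrt N\,\bar\xi_N$ for independent uniform signs $\xi_i$.

We next compare PBM with arbitrary mechanisms, including central ones. The argument uses the Hammersley–Chapman–Robbins inequality, which Nikolov and Tang (2024) also apply to unbiased private estimation.

**Proposition 4.7.** Suppose a $(2,\varepsilon)$-Rényi DP mechanism outputs unbiased estimates of $\sum_iu_i$ and $\sum_ig_{\rm sq}(u_i)$. Let $V_1,V_2<\infty$ be their variances on a dataset containing both a $0$ and a $1$. Then, for all $w\in[0,1]$,
$$\frac{w^2}{V_1}+\frac{16w^2(1-w)^2}{V_2}\le e^\varepsilon-1 .$$

**Proof.** Call the estimates $U$ and $G$, and put $y=4w(1-w)$. By Cauchy–Schwarz, moving to a neighbor changes the mean of any statistic by at most $\sqrt{e^\varepsilon-1}$ standard deviations. Apply this to $aU-bG$ for the change $0\to w$, and to $aU+bG$ for the change $1\to1-w$. Averaging the squared inequalities cancels the covariance:
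$$(aw+by)^2\le(e^\varepsilon-1)(a^2V_1+b^2V_2).$$
In particular $V_1,V_2>0$. Take $a=w/V_1$ and $b=y/V_2$. $\square$

Taking $w=1$ gives $(e^\varepsilon-1)V_1\ge1$. If this bound is attained up to a factor $1+o(1)$, then $w=(\sqrt5-1)/2$ gives $V_1/V_2\le(11+5\sqrt5)/32+o(1)$. PBM attains the first bound as $\theta_1\to0$ and $m_1\theta_1^2/n\to0$, by (4) in the appendix. By Theorem 4.5, it can approach the second at the same time.

### 4.3 Additive noise mechanisms

Fix a grid size $M$. Each user rounds $Mu$ without bias to an adjacent integer $x$, and then rounds $x(M-x)/M$ without bias to an adjacent integer $y$. Before modular reduction, the aggregate is
$$\Big(\sum_ix_i+Z,\ \sum_iy_i+Z'\Big),$$
where $Z,Z'$ are independent copies of the total noise. The quantity $1-4y/M$ estimates $g_{\rm sq}(u)$ with bias at most $1/M^2$.

**Proposition 4.8.** Suppose $Z$ is integer-valued, with a log-concave mass function that is symmetric about some point. Then every neighboring pair of aggregates is dominated by the laws of $(Z,Z+M)$, a pair that already occurs when only the first sum is released.

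The hypothesis covers symmetric binomial, Skellam and discrete Laplace noise, and sums of centered discrete Gaussians.

**Proof.** Let $b(\beta)$ be the greatest power of a level-$\beta$ test of $Z$ against $Z+1$. It is nondecreasing and satisfies $b(\beta)\ge\beta$. By log-concavity, threshold tests are optimal for every positive shift. Following one such test through $M$ unit shifts shows that the greatest power against $Z+M$ is the iterate $b^{\circ M}(\beta)$. The case $\beta=0$ follows by continuity.

Condition on the rounding outcomes, using the same ones for unchanged users. We always have $0\le y\le\min(x,M-x)$. Hence, labeling the changed user's two messages so that $x\le x'$,
$$|x-x'|+|y-y'|\le(x'-x)+x+(M-x')=M .$$
The two aggregates are thus joined by at most $M$ unit shifts. By symmetry and independence, each shift has power function $b$. Their power function is therefore at most $b^{\circ M}$. Apply Blackwell's theorem and average the kernels over the rounding outcomes. $\square$

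## 5 Numerical Illustration

Table 1 evaluates Theorem 4.1 for the second moment. The entries come from the closed-form conditions, rounded conservatively, and hold for every $n$ and every $m_1=m_2$.

**Table 1.** Thresholds for $\theta_2/\theta_1$.

| $\theta_1$ | $1/4$ | $1/8$ | $1/16$ | $1/64$ | limit at $0$ |
|---|---|---|---|---|---|
| Strongly free up to | 0.051 | 0.110 | 0.162 | 0.223 | 0.25 |
| Not free above | 0.154 | 0.191 | 0.217 | 0.241 | 0.25 |

Chen et al. (2023) assign 1% of the budget to the second moment. For Rényi budgets and equal numbers of trials, this corresponds to $\theta_2/\theta_1\approx0.1$, which is free when $\theta_1\le\frac18$. Returning that 1% to the mean shortens the interval only slightly. The larger gains lie elsewhere: for small $\theta$ the second moment can have about 69 times that precision at no cost, or a whole weighted histogram can be released in its place. Halving $\theta$ at fixed precision costs about two extra bits per message.

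We have not determined the exact threshold at a fixed $\theta_1$. For the second moment with $m_1=m_2$, our necessary and sufficient conditions differ by the factor $q_1q_2/(p_1p_2)$. We also give no numerical values for $\theta_0$ and $N_0$ in Theorem 4.5.

## A Omitted Proofs

### A.1 Proof of Lemma 4.6

Put $Z=\sum_ia_i\xi_i$ and $U=\sqrt N\bar\xi_N$. Both are symmetric, so it suffices to prove $\mathbb E(Z-t)_+\le\mathbb E(U-t)_+$ for $t\ge0$.

**Moment generating functions.** Fix $h\ge0$. The function
$$\phi(x)=\frac{\log\cosh(hx)}x=\int_0^1h\tanh(hxs)\,ds$$
is concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. Its tangent at $x_0=N^{-1/2}$ is therefore $c_0+c_1x$ with $c_0,c_1\ge0$. Thus $\log\cosh(hx)\le c_0x+c_1x^2$, with equality at $x_0$. Summing over $x=a_i/(1-\eta)$ gives
$$\log\mathbb E\,e^{hZ/(1-\eta)}\le c_0\sqrt N+c_1=N\log\cosh(h/\sqrt N).$$

**Large thresholds.** Let $I(y)=\sup_h(hy-\log\cosh h)$. This function is convex, with $I(0)=0$ and $I(y)\ge y^2/2$.

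If $t\ge(1-\eta)\sqrt N$, then $\Pr(Z>t)=0$. Suppose instead that $4/\eta\le t<(1-\eta)\sqrt N$, and put
$$y=\frac t{(1-\eta)\sqrt N}<1,\qquad y'=\frac{t+2}{\sqrt N}\le\Big(1-\frac\eta2\Big)y .$$
By the previous step and Chernoff's bound, $\Pr(Z>t)\le e^{-NI(y)}$.

For a lower bound on $\Pr(U>t)$, tilt each sign to have mean $y'$. The tilting parameter satisfies
$$h=\operatorname{artanh}y'\le \frac{y'}{1-y'}\le\frac{2y'}{\eta}.$$
Under the tilted law, $U$ has mean $t+2$ and variance at most $1$. The event $\{t<U<t+4\}$ thus has tilted probability at least $\frac34$. On this event, the density of the original law relative to the tilted one is
$$e^{-NI(y')-h\sqrt N(U-t-2)}\ \ge\ e^{-NI(y')-4(t+2)/\eta}.$$
Convexity gives $NI(y')\le(1-\frac\eta2)NI(y)\le NI(y)-\eta t^2/4$. Hence
$$\Pr(U>t)\ge\frac34\exp\Big(\frac{\eta t^2}4-\frac{4(t+2)}\eta\Big)e^{-NI(y)} .$$
There is therefore a $t_0$, depending only on $\eta$, such that $\Pr(Z>t)\le\Pr(U>t)$ for all $t\ge t_0$. Integrating gives the required inequality for $t\ge t_0$.

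**Bounded thresholds.** Let $G$ be standard normal and $s^2=\sum_ia_i^2$, which we may assume is positive. The $L^1$ Berry–Esseen theorem (Chen, Goldstein and Shao, 2011, Chapter 4) bounds the Wasserstein distance between $Z$ and $sG$ by $C\sum_ia_i^3/s^2\le C\max_ia_i$, with $C$ absolute. It applies to $U$ as well. Since $s\le1-\eta$,
$$\mathbb E(U-t)_+-\mathbb E(Z-t)_+\ \ge\ \mathbb E(G-t)_+-\mathbb E\big((1-\eta)G-t\big)_+-\frac{2C}{\sqrt{N_0}} .$$
The Gaussian difference has a positive minimum on $[0,t_0]$. Taking $N_0$ large enough completes the proof. $\square$

### A.2 Proof of Theorem 4.5

Write $L=L(g)$ and $\Gamma=\Gamma(g)$, both of which are positive and finite. For $u\le u'$, put $w=u'-u$, $r=1-w$ and $\Delta=g(u')-g(u)$.

**Part 1.** The case $r=0$ is handled as in Theorem 4.1. Otherwise, set
$$K=1+L^2/\Gamma,\qquad \ell=\min(1,Kr),\qquad x=1-r/\ell .$$
Then $\ell\in[r,1]$ and $r/\ell\ge1/K$. Since $\kappa L\le1-\eta$,
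$$x+\frac{\kappa\|\Delta\|_1}{\ell}\le1-\frac{\eta r}\ell\le1-\frac\eta K .$$
We claim that also
$$x^2+\frac{\tau\|\Delta\|_2^2}{\ell^2}\le1-\frac\eta K .$$

- If $\ell=1$, then $x=w$ and $r\ge1/K$. The left side is at most $w^2+(1-\eta)(1-w^2)\le1-\eta r$.
- If $\ell=Kr$, use $\tau L^2\le L^2/\Gamma=K-1$. The left side is at most $(1-1/K)^2+(K-1)/K^2=1-1/K$.

Multiply the left side of (3) by $\sqrt{N_1}/B_1$, and write the result as $\sum_ia_i\xi_i$. Let
$$c=\frac{q_1^2}{p_1}\,\max_{i=1,2}\frac{q_i}{p_i^2},$$
so that $A_1/B_1\le c$ and $A_2/B_1\le c\kappa$. Since $\kappa^2N_1/N_2=\tau$, the two inequalities above give
$$\sum_ia_i\le c\Big(1-\frac\eta K\Big)\sqrt{N_1},\qquad \sum_ia_i^2\le c^2\Big(1-\frac\eta K\Big).$$
As $\theta_1,\theta_2\to0$, we have $c\to1$. Choose $\theta_0$ so that $c\sqrt{1-\eta/K}\le1-\eta'$, where $\eta'=\eta/(4K)$, and take $N_0$ from Lemma 4.6 with parameter $\eta'$.

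Every weight is repeated at least $\min(N_1,N_2)\ge N_0$ times, and the squares sum to at most $1$. Hence $\max_ia_i\le N_0^{-1/2}$. Lemma 4.6 gives (3), and Lemma 4.4 shows that $g$ is strongly free.

**Part 2.** If $\kappa L\ge1+\eta$, Theorem 4.1 shows that $g$ is not free once $\theta_0$ is small enough that $q_2/p_1<1+\eta$. It remains to treat $\tau\Gamma\ge1+\eta$, for which we compare Kullback–Leibler divergences.

First consider PBM with one trial per user. Its law $P_v$ is affine in $v$. By Lemma 4.3, its Fisher information $\mathcal I(v)=\mathbb E\sigma_v^2$ is at most $4\theta^2q^2/(np^4)$. Because the law is affine,
$$\chi^2(P_u\|P_{u'})=(u-u')^2\,\mathcal I(u').$$
For the same reason, $v\mapsto\mathrm{KL}(P_v\|P_{u'})$ has second derivative $\mathcal I(v)$, and it vanishes together with its first derivative at $v=u'$.

As in Chen et al. (2022), the sum with $m_1$ trials per user is a function of $m_1$ independent one-trial sums. By data processing and additivity, every neighboring pair for the mean channel satisfies, in either order,
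$$\mathrm{KL}(P_u\|P_{u'})\le\frac{8m_1\theta_1^2}n\cdot\frac{q_1^2}{4p_1^4},\qquad 
D_2(P_u\|P_{u'})\le\frac{16m_1\theta_1^2}n\cdot\frac{q_1^2}{4p_1^4}.\tag{4}$$

For a lower bound, Hoeffding's lemma and the variational formula for KL show that two sums of $N$ independent Bernoulli trials, with means differing by $\delta$, have divergence at least
$$\sup_h\big(h\delta-Nh^2/8\big)=2\delta^2/N.$$
Adding over the independent channels,
$$\mathrm{KL}(J_u\|J_{u'})\ge\frac{8m_1\theta_1^2}n\big(w^2+\tau\|\Delta\|_2^2\big).$$
If $g$ is free, then for all $u,u'$,
$$w^2+\tau\|\Delta\|_2^2\le\frac{q_1^2}{4p_1^4}.\tag{5}$$

By the definition of $\Gamma$, there are $u,u'$, depending only on $g$ and $\eta$, with $w<1$ and
$$\|\Delta\|_2^2\ge\frac{1+\eta/2}{1+\eta}\,\Gamma\,(1-w^2).$$
For this pair, the left side of (5) is at least $1+\frac\eta2(1-w^2)$. The right side tends to $1$ as $\theta_1\to0$. So (5) fails when $\theta_0$ is small enough, and $g$ is not free. $\square$
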